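# Dimension-free subgradient algorithms for variable inequalities without nested cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable inequalities problem $0\in F(x)+K(F(x))$, $x\in C\subset\mathbb R^n$, for a $K$-convex function $F$ with values in $\mathbb R^m$. The known subgradient algorithms require the cone at a solution to lie in all the other cones. We require only that the inequality be solvable whenever its cone is frozen. For compact $C$, this implies that a solution exists. For Lipschitz data, we find an $\varepsilon$-solution with a number of oracle calls independent of $n$, although one frozen inequality may need exponentially many. Under Robinson's regularity condition this number is $O(\varepsilon^{-(m-2)})$ for $m\ge3$, which is optimal. For $m=2$ we match the classical bounds for one convex inequality, up to an additive logarithm and without regularity.

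## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, let $C\subset\mathbb R^n$ be convex, and let $K$ assign a closed pointed convex cone $K(y)\subset\mathbb R^m$ to each $y\in\mathbb R^m$. The variable inequalities problem is:
$$\text{find } x\in C \text{ such that } F(x)\in-K(F(x)).\tag{1}$$
We write $S_*$ for its solution set and $K_x$ for $K(F(x))$. Variable orders and their applications are treated in [10].

For constant $K$, subgradient algorithms were given in [15, 6]. Bello Cruz, Bouza Allende and Lucambio Pérez [5] extended them to (1), under the names Algorithm $R$ and Algorithm $S$. They assume that $F$ is $K$-convex, that $S_*\neq\emptyset$, and that
$$K_{x^*}\subseteq K_x\quad\text{for all }x^*\in S_*,\ x\in C.\tag{2}$$
As they observe, (2) makes (1) equivalent to a problem with one fixed, unknown cone.

To see what (2) provides, fix $x\in C$ and consider the *frozen inequality*:
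$$\text{find } z\in C \text{ such that } F(z)\in-K_x.\tag{3}$$
Under (2), one point $x^*$ solves all the frozen inequalities, so no subgradient cut removes it. The Minty condition plays the same role for variational inequalities, where polynomial-time algorithms are now available [1]. We ask the following question, which we have not found in the literature.

*If each frozen inequality merely has a solution of its own, is (1) solvable, and can subgradient steps solve it at a cost independent of $n$?*

Now no point need survive all the cuts. Algorithm $R$ can cycle, and Algorithm $S$ can break down. Nor can one simply solve (3) repeatedly: $F$ need not be convex for the frozen cone, and a single problem (3) may require exponentially many oracle calls in $n$.

The answer is nevertheless positive. We prove existence for compact $C$. For Lipschitz data and $m\ge3$, our first algorithm finds an $\varepsilon$-solution with
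$$O\big((\sigma+\varepsilon)^{-(m+1)}\,\varepsilon^{-(m-2)}\big)$$
oracle calls in every dimension $n$. Here $\sigma\ge0$ is the margin with which the frozen inequalities are solvable. For fixed small $\sigma>0$, the exponent $m-2$ is optimal. For $m=2$ and any $\sigma\geq 0$, a second algorithm needs $O(\min\{\varepsilon^{-2},n\log(1/\varepsilon)\})$ calls. If one assumes only $S_*\ne\emptyset$, the cost is exponential in $n$.

The first algorithm keeps one iterate for each of finitely many multipliers, and chooses which to move by solving a fixed point problem in dimension $m-1$. Coupling several iterations through a fixed point is an idea from online learning; see Blum and Mansour [7] and Kakade and Foster [13]. The search by subdivision follows [12, 9], and our lower bound in $\varepsilon$ is deduced from that of Chen and Deng [9].

Section 2 collects the tools we need, and Section 3 proves existence. The algorithms are stated in Section 4. Section 5 contains their analysis and the lower bounds, and Section 6 closes with some comments.

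## 2 Preliminaries

Norms are Euclidean, or the induced operator norms, unless indicated. We denote closed balls by $B[x,r]$, the projection onto a closed convex set $D$ by $P_D$, and the dual of a cone $\mathcal K$ by $\mathcal K^*=\{w:\langle w,k\rangle\ge0\ \forall k\in\mathcal K\}$. Throughout, $m\ge2$ and $C$ is nonempty, compact and convex.

**Proposition 2.1** (see [2]).

(i) If $D$ is closed and convex and $z\in D$, then $\|P_D(x)-z\|^2\le\|x-z\|^2-\|P_D(x)-x\|^2$.

(ii) If $\mathcal K$ is a closed convex cone, every $y$ is the sum of the orthogonal vectors $P_{\mathcal K^*}(y)$ and $P_{-\mathcal K}(y)$.

**Definition 2.1** ([5]). The function $F$ is *$K$-convex* if $\alpha F(z)+(1-\alpha)F(z')-F(x)\in K_x$ whenever $x=\alpha z+(1-\alpha)z'$ and $\alpha\in[0,1]$. A matrix $U$ is a *subgradient* of $F$ at $x$, written $U\in\partial F(x)$, if
$$F(z)-F(x)-U(z-x)\in K_x\quad\text{for all }z\in\mathbb R^n.\tag{4}$$

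A function with subgradients everywhere is $K$-convex. Conditions for the converse are given in [5, Section 3].

**Lemma 2.2.** If $x=\sum_i\lambda_iz_i$ is a convex combination and $\partial F(x)\neq\emptyset$, then $\sum_i\lambda_iF(z_i)-F(x)\in K_x$.

*Proof.* Put $z=z_i$ in (4), multiply by $\lambda_i$ and add. ∎

We also use two published theorems.

**Theorem 2.3** (Grünbaum [11]). A closed convex subset of a convex body $G$ that omits the centroid of $G$ has volume at most $(1-1/e)\operatorname{vol}G$.

**Theorem 2.4** (Chen and Deng [9]). For each $d\ge2$ there are $L_d,\gamma_d>0$ such that the following holds for all small $\varepsilon>0$. Suppose a deterministic algorithm uses evaluations of an arbitrary $L_d$-Lipschitz map $f:[0,1]^d\to[0,1]^d$ to find $x$ with $\|f(x)-x\|\le\varepsilon$. Then it needs at least $\gamma_d\,\varepsilon^{-(d-1)}$ evaluations in the worst case.

## 3 On frozen inequalities

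**Definition 3.1.** The frozen inequalities are *solvable with margin* $\sigma\ge0$ if
$$B[0,\sigma]\subseteq F(C)+K_x\quad\text{for all }x\in C.\tag{5}$$

For $\sigma=0$, this says exactly that every problem (3) has a solution. For $\sigma>0$, it is a uniform version of Robinson's regularity condition [16]. If (2) holds and $S_*\ne\emptyset$, then (5) holds with $\sigma=0$. The converse is false.

**Example 3.1.** Put $H(x,U)=\{z:F(x)+U(z-x)\in-K_x\}$. Algorithm $R$ projects $x^k$ onto $C\cap H(x^k,U^k)$. Algorithm $S$ projects $x^0$ onto the part of that set where $\langle z-x^k,x^0-x^k\rangle\le0$.

Take $C=[-1,1]$, $F(x)=(x,1)$ and $K(y)=\mathbb R_+(y_1,-1)$. The only solution of (3) is $z=-x$. Hence (5) holds with $\sigma=0$, $S_*=\{0\}$ and $H(x,U)=\{-x\}$. From any $x^0\neq0$, Algorithm $R$ alternates between $x^0$ and $-x^0$. The second projection of Algorithm $S$ is onto the empty set.

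We use (5) only through the function
$$\varphi(w):=\inf_{z\in C}\langle w,F(z)\rangle .$$

**Lemma 3.1.** If (5) holds, $x\in C$ and $w\in K_x^*$, then $\varphi(w)\le-\sigma\|w\|$.

*Proof.* For $w\neq0$, write $-\sigma w/\|w\|=F(z)+k$ with $z\in C$ and $k\in K_x$. Now take the inner product with $w$. ∎

**Theorem 3.2.** Suppose that $F$ is continuous, $K$ has closed graph, and $\partial F(x)\ne\emptyset$ for all $x\in C$. If every frozen inequality has a solution, then $S_*\neq\emptyset$.

*Proof.* Assume $S_*=\emptyset$ and fix $x\in C$. By separation, some $w\in K_x^*$ satisfies $\langle w,F(x)\rangle>0$. Since $K_x$ is closed and pointed, $K_x^*$ has nonempty interior, and we may take $w$ in it. Then $\langle w,k\rangle>0$ for all $k\in K_x\setminus\{0\}$.

It follows that $w\in K_{x'}^*$ for all $x'$ near $x$. Otherwise there are $x_j\to x$ and unit vectors $k_j\in K_{x_j}$ with $\langle w,k_j\rangle<0$. A cluster point of $(k_j)$ is then a unit vector $k\in K_x$ with $\langle w,k\rangle\le0$, which is impossible. Also $\langle w,F(x')\rangle>0$ for $x'$ near $x$. A partition of unity therefore gives a continuous $\omega:C\to\mathbb R^m$ with
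$$\omega(x)\in K_x^*,\qquad\langle\omega(x),F(x)\rangle>0\qquad(x\in C).$$

We finish with an argument of Browder [8]. By Lemma 3.1, the relatively open sets
$$O_z=\{x\in C:\langle\omega(x),F(z)-F(x)\rangle<0\},\qquad z\in C,$$
cover $C$. Take a finite subcover $(O_{z_i})$ and a subordinate partition of unity $(\beta_i)$. Brouwer's theorem gives a point $x=\sum_i\beta_i(x)z_i$. At this point $\langle\omega(x),\sum_i\beta_i(x)F(z_i)-F(x)\rangle<0$, which contradicts Lemma 2.2. ∎

Boundedness of $C$ is needed. For $C=\mathbb R$, $F(x)=(x,1)$ and $K(y)=-\mathbb R_+(y_1+1,1)$, problem (3) has the solution $x+1$, but $S_*=\emptyset$.

## 4 The Algorithms

An *oracle call* at $x\in C$ returns $F(x)$, the cone $K_x$ and one subgradient $U(x)\in\partial F(x)$. This is the information used in one step of Algorithms $R$ and $S$. As in [14], we count only oracle calls. The set $C$ and the constants $\sigma,\Lambda$ below are known.

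**Assumptions**

- **(H1)** $\operatorname{diam}C\le1$, $F$ is $1$-Lipschitz on $C$, and $\|F(x)\|\le1$ and $\|U(x)\|\le1$ for all $x\in C$.
- **(H2)** There is $\Lambda\ge1$ such that $\operatorname{dist}(k,K_{x'})\le\Lambda\|k\|\,\|x-x'\|$ for all $x,x'\in C$ and $k\in K_x$.
- **(H3)** The frozen inequalities are solvable with margin $\sigma\in[0,1]$.

Any finite bounds can be brought to the form (H1) by rescaling $\mathbb R^n$ and $\mathbb R^m$. A condition similar to (H2) is used for variable orders in [4].

Fix $\varepsilon\in(0,1]$. A point $x\in C$ is an *$\varepsilon$-solution* if $\operatorname{dist}(F(x),-K_x)\le\varepsilon$. **Both algorithms stop as soon as they call the oracle at an $\varepsilon$-solution.** At any other point we define the multiplier
$$w(x):=\frac{P_{K_x^*}(F(x))}{\|P_{K_x^*}(F(x))\|}.$$
By Proposition 2.1(ii),
$$w(x)\in K_x^*,\qquad\|w(x)\|=1,\qquad\langle w(x),F(x)\rangle>\varepsilon.\tag{6}$$

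**Remark 4.1.** Closedness of $K$ cannot replace (H2). Let $F(x)=(x,1)$ on $[-1,1]$ and $|a|<1/2$. Let $-K_x$ be generated by $(1,1)$ for $x<a$, by $(-1,1)$ for $x>a$, and by both for $x=a$. Every frozen inequality is solvable. Yet $a$ is the only $1/4$-solution, and no bounded number of calls locates it.

The first algorithm works on the set $\Sigma=\{u\in\mathbb R^m:\|u\|_\infty=1\}$ of directions of multipliers. Put
$$\rho=\sigma+\varepsilon,\qquad J=\lceil16\sqrt m/\rho\rceil,$$
and let $N$ be the least power of $2$ with $N\ge16m\Lambda/\varepsilon$.

Divide each facet of $\Sigma$ into $(m-1)$-dimensional cubes of side $1/J$, called *cells*. Their vertices are the *nodes*, and form a set $V$. Halving all sides of a cube produces its $2^{m-1}$ *children*. A *box* is a cell, or a descendant of a cell of side at least $1/(JN)$. Boxes of side $1/(JN)$ are *small*, and their vertices are the *grid points*. We write $\operatorname{bd}Q$ for the relative boundary of a box $Q$.

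Let $\lambda_v:\Sigma\to[0,1]$, $v\in V$, be the weights of multilinear interpolation on the cells. They are continuous and sum to $1$, and $\lambda_v$ vanishes outside the cells having $v$ as a vertex. The algorithm stores a point $x_v\in C$ for each node. These points define
$$X(u)=\sum_{v}\lambda_v(u)\,x_v,\qquad Y(u)=\sum_v\lambda_v(u)\,F(x_v).$$

To *label* a grid point $s$ is to compute $w_s:=w(X(s))$ for the current map $X$. This takes one oracle call, unless the oracle was called at $X(s)$ before. Consider any face of a small box, possibly the whole box, whose vertices are all labeled. On it, let $\hat w$ be the multilinear interpolant of the labels, and put
$$\psi(u)=\hat w(u)/\|\hat w(u)\|_\infty .$$
Given $p\in\Sigma$, a box $Q$ with labeled boundary is *essential* if every continuous map $Q\to\Sigma\setminus\{p\}$ that agrees with $\psi$ on $\operatorname{bd}Q$ has a fixed point. This property depends only on stored data.

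**Algorithm $M$**

**Initialization step.** Choose $x^0\in C$ and put $x_v=x^0$ for all $v\in V$.

**Iterative step.**

1. Label the grid points on the boundaries of all cells. This also provides the values $F(x_v)$.
2. If some convex combination $\sum_v\mu_vF(x_v)$ is $0$, return $\sum_v\mu_vx_v$. Otherwise choose $p\in\Sigma$ with $\langle p,F(x_v)\rangle<0$ for all $v$.
3. Choose an essential cell. Until the current box is small, label the grid points on the boundaries of its children and pass to an essential child. In the final box, find $u$ with $\psi(u)=u$.
4. Call the oracle at $x=X(u)$ and put
$$w=P_{K_x^*}(\hat w(u)),\qquad g=U(x)^{T}w,\qquad H=\{z:\langle g,z-x\rangle\le-\rho\|w\|/2\}.$$
Choose a node $v$ with $\lambda_v(u)>0$ and $\langle g,x_v-x\rangle\ge0$. Replace $x_v$ by $P_{C\cap H}(x_v)$.

**Remark 4.2.** The topological test in step 3 serves only to save oracle calls. One may instead label every grid point of the cells that changed, and look for a fixed point of $\psi$ in each small box. Each such test is a polynomial system whose size depends only on $m$. This costs at most a further factor $O(N)$ in calls.

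The second algorithm is for $m=2$. Given points $x^1,\dots,x^k$, put
$$\ell_i(z)=\langle w(x^i),F(x^i)+U(x^i)(z-x^i)\rangle,$$
$$C_k=\{z\in C:\ell_i(z)\le\varepsilon/2\ \ \forall i\le k\},\qquad G_k=\{z\in C:\ell_i(z)\le\varepsilon\ \ \forall i\le k\}.$$
Centroids and volumes are taken in the affine hull of $C$.

**Algorithm $B$**

**Initialization step.** Let $x^1$ be the centroid of $C$.

**Iterative step.** Call the oracle at $x^k$. If $C_k=\emptyset$, go to the bisection step. Otherwise let $x^{k+1}$ be $P_{C_k}(x^k)$ (first variant) or the centroid of $G_k$ (second variant).

**Bisection step.** Find convex weights $\mu_i$ with $\sum_i\mu_i\ell_i\ge\varepsilon/2$ on $C$. Put $q=\sum_i\mu_iw(x^i)$, and let $q^\perp$ be a unit vector orthogonal to $q$. Among the $x^i$, choose $x^+$ and $x^-$ with
$$\langle w(x^+),q^\perp\rangle\ge0\ge\langle w(x^-),q^\perp\rangle.\tag{7}$$
Repeatedly call the oracle at $(x^++x^-)/2$, and substitute this point for $x^+$ or $x^-$ so that (7) is preserved.

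## 5 Convergence Analysis

We treat the two algorithms in turn, assuming (H1)–(H3), and then prove the lower bounds. By (H1), the positively homogeneous function $\varphi$ is $1$-Lipschitz. Both analyses use the dual form of (H2).

**Lemma 5.1.** If $x,x'\in C$ and $w\in K_{x'}^*$, then $\operatorname{dist}(w,K_x^*)\le\Lambda\|w\|\,\|x-x'\|$.

*Proof.* Let $k=-P_{-K_x}(w)\in K_x$ and $k'=P_{K_{x'}}(k)$. By Proposition 2.1(ii), $\operatorname{dist}(w,K_x^*)=\|k\|$ and
$$\|k\|^2=-\langle w,k\rangle\le\langle w,k'-k\rangle\le\Lambda\|w\|\,\|k\|\,\|x-x'\|.\qquad∎$$

### 5.1 Convergence of Algorithm M

A point returned in step 2 belongs to $S_*$ by Lemma 2.2. If none is returned, $p$ exists by strict separation.

On a cell, $X$ and $Y$ are affine in each coordinate separately. They take values in $C$ and $\operatorname{conv}F(C)$, which have diameter at most $1$. Changing one coordinate at a time, we obtain, for $u,s$ in the same small box,
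$$\max\{\|X(u)-X(s)\|,\ \|Y(u)-Y(s)\|\}\le\frac{m-1}N\le\frac{\varepsilon}{16\Lambda}.\tag{8}$$

**Lemma 5.2.** On the union of the labeled faces, $\psi$ is a well-defined continuous map into $\Sigma\setminus\{p\}$.

*Proof.* The interpolants agree on common faces, so $\hat w$ is continuous. Let $u$ lie in a labeled face and let $s$ be a vertex of that face. Lemma 2.2 gives $Y(s)-F(X(s))\in K_{X(s)}$. Hence $\langle w_s,Y(s)\rangle>\varepsilon$ by (6), and $\langle w_s,Y(u)\rangle>0$ by (8). Averaging over $s$ yields
$$\langle\hat w(u),Y(u)\rangle>0>\langle p,Y(u)\rangle .$$
So $\hat w(u)$ is neither zero nor a positive multiple of $p$. ∎

**Lemma 5.3.** Unless the algorithm stops, step 3 can be completed.

*Proof.* Suppose that no cell is essential. Then each cell carries a continuous map into $\Sigma\setminus\{p\}$ that equals $\psi$ on its boundary and has no fixed point. Distinct cells meet only in their boundaries. Hence these maps combine into a continuous $f:\Sigma\to\Sigma\setminus\{p\}$ without fixed points.

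The compact set $f(\Sigma)$ misses a small open cap around $p$. The complement of this cap in $\Sigma$ is homeomorphic to a closed ball, and $f$ maps it into itself. This contradicts Brouwer's theorem, so an essential cell exists.

The same gluing shows that a box with no essential child is not essential. We therefore reach an essential small box. All its vertices are labeled, so $\psi$ is defined on the whole box. By Lemma 5.2 and the definition of an essential box, $\psi$ has a fixed point there. ∎

The node required in step 4 exists because $\sum_v\lambda_v(u)\langle g,x_v-x\rangle=0$. For each node $v$, fix once and for all a point $z_v\in C$ with
$$\langle v,F(z_v)\rangle\le\varphi(v)+\rho/16.\tag{9}$$
The algorithm never computes these points. The next lemma shows that $z_v$ survives every cut applied to $x_v$, although it may violate the other cuts.

**Lemma 5.4.** In step 4 we have $w\ne0$ and $z_v\in C\cap H$.

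*Proof.* Write $\hat w=\hat w(u)=tu$, where $t=\|\hat w\|_\infty$. This vector is a convex combination of the labels $w_s$ of a small box containing $u$. By Lemma 5.1, (8) and the convexity of $\operatorname{dist}(\cdot,K_x^*)$,
$$\|w-\hat w\|\le\varepsilon/16 .$$
By (6) and (8), $\langle w_s,F(x)\rangle\ge15\varepsilon/16$ for each $s$. Therefore
$$\langle w,F(x)\rangle\ge7\varepsilon/8.\tag{10}$$
In particular $7\varepsilon/8\le\|w\|\le\|\hat w\|\le1$, and so $t\le\|w\|+\varepsilon/16\le\frac43\|w\|$.

Since $\lambda_v(u)>0$, the points $u$ and $v$ lie in one cell, and $\|u-v\|\le\sqrt m/J\le\rho/16$. Thus $\|w-tv\|\le\varepsilon/16+t\rho/16$. Using (9), the Lipschitz property of $\varphi$ and Lemma 3.1, we get
$$\begin{aligned}\langle w,F(z_v)\rangle&\le\varphi(tv)+\frac{t\rho}{16}+\|w-tv\|\\&\le\varphi(w)+\frac{t\rho}{16}+2\|w-tv\|\\&\le-\sigma\|w\|+\frac\varepsilon8+\frac{3t\rho}{16}\ \le\ -\sigma\|w\|+\frac\varepsilon8+\frac{\rho\|w\|}4 .\end{aligned}$$
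As $w\in K_x^*$, relations (4) and (10) now give
$$\langle g,z_v-x\rangle\le\langle w,F(z_v)-F(x)\rangle\le-\sigma\|w\|-\frac{3\varepsilon}4+\frac{\rho\|w\|}4\le-\frac{\rho\|w\|}2 .$$
The last inequality uses $\|w\|\le1$. ∎

**Theorem 5.5.** For $m\ge3$, Algorithm $M$ returns an $\varepsilon$-solution after at most
$$c_m\,(\sigma+\varepsilon)^{-(m+1)}\,(\Lambda/\varepsilon)^{m-2}$$
oracle calls, where $c_m$ depends only on $m$. For $m=2$ the same holds with $\log(2\Lambda/\varepsilon)$ as the last factor.

*Proof.* By Lemma 5.4, the point $x_v'=P_{C\cap H}(x_v)$ exists. The choice of $v$ and the bound $\|g\|\le\|w\|$ give
$$\rho\|w\|/2\le\langle g,x_v-x_v'\rangle\le\|w\|\,\|x_v-x_v'\|.$$
Hence, by Proposition 2.1(i),
$$\|x_v'-z_v\|^2\le\|x_v-z_v\|^2-\rho^2/4 .$$
Each node is therefore updated at most $4/\rho^2$ times. Since $|V|\le2m(2J+1)^{m-1}$, there are $O(\rho^{-(m+1)})$ iterations. Here and below, the implied constants depend only on $m$.

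We now count the calls in one iteration. In the first iteration $X$ is constant, so step 1 takes one call. Afterwards, an update of $x_v$ changes $X$ on at most $m2^{m-1}$ cells. Each cell has at most $2(m-1)(N+1)^{m-2}$ grid points on its boundary. So step 1 takes $O(N^{m-2})$ calls.

In step 3, consider a box with $l$ small boxes along each side. The boundaries of its children contain at most $3(m-1)(l+1)^{m-2}$ grid points. The sum over $l=N,N/2,\dots,2$ is $O(N^{m-2})$ if $m\ge3$, and $O(\log N)$ if $m=2$.

Step 4 takes one call. Since $N\le32m\Lambda/\varepsilon$, the bound follows. ∎

In particular, solvability of the frozen inequalities with no margin gives $O(\varepsilon^{-(2m-1)})$ calls for $m\ge3$. With a margin and a common interior direction, the algorithm gives an exact solution.

**Corollary 5.6.** Let $\sigma>0$. Suppose that $B[k_0,r]\subseteq K_x$ for all $x\in C$, for a known unit vector $k_0$ and $r\in(0,1]$. Then a point of $S_*$ can be found with a number of calls depending only on $m,\sigma,r$ and $\Lambda$.

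*Proof.* The function $\frac12(F+\frac\sigma2k_0)$, with the same cones $K_x$, satisfies (H1)–(H3) with margin $\sigma/4$. Apply Theorem 5.5 to it with $\varepsilon=\sigma r/4$. The output satisfies $F(x)\in-K_x-\frac\sigma2B[k_0,r]\subseteq-K_x$. ∎

### 5.2 Convergence of Algorithm B

Here $m=2$. We show that the cuts soon become inconsistent, and that two of the iterates then enclose an $\varepsilon$-solution.

**Lemma 5.7.** If $C_k\neq\emptyset$, then $k\le4/\varepsilon^2$ in the first variant, and $k\le3n\ln(2/\varepsilon)$ in the second.

*Proof.* Let $z\in C_k$. Each $\ell_i$ is $1$-Lipschitz, and $\ell_i(x^i)>\varepsilon$ by (6).

In the first variant, $\|x^{i+1}-x^i\|\ge\varepsilon/2$ for $i\le k$. By Proposition 2.1(i), each of these $k$ steps decreases $\|x^i-z\|^2$ by at least $\varepsilon^2/4$.

In the second variant, $z+\frac\varepsilon2(C-z)\subseteq G_k$ and $x^i\notin G_i$ for $i\le k$. Theorem 2.3 gives $(\varepsilon/2)^n\le(1-1/e)^k$, which implies the bound. ∎

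**Theorem 5.8.** For $m=2$, the variant of Algorithm $B$ with the smaller bound in Lemma 5.7 returns an $\varepsilon$-solution after at most
$$\min\{4\varepsilon^{-2},\ 3n\ln(2/\varepsilon)\}+\log_2(\Lambda/\varepsilon^2)+5$$
oracle calls.

*Proof.* By Lemma 5.7, it remains to analyze the bisection step. Since $C_k=\emptyset$, we have $\min_C\max_i\ell_i>\varepsilon/2$. The weights $\mu_i$ therefore exist by the minimax theorem. By (4), $\ell_i(z)\le\langle w(x^i),F(z)\rangle$ for all $z$. Hence
$$\varphi(q)\ge\varepsilon/2,\qquad\|q\|\le1 .$$
The points $x^\pm$ exist because $\sum_i\mu_i\langle w(x^i),q^\perp\rangle=0$.

Suppose that the algorithm has not stopped and that $\|x^+-x^-\|\le\varepsilon^2/(8\Lambda)$. By (7), some convex combination of $w(x^+)$ and $w(x^-)$ is orthogonal to $q^\perp$. As $m=2$, it equals $\tau q$ for a real number $\tau$. By (6) and (H1),
$$\tau\langle q,F(x^+)\rangle\ge\varepsilon-\|x^+-x^-\|\ge\varepsilon/2 .$$
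Since $0<\langle q,F(x^+)\rangle\le1$, we get $\tau\ge\varepsilon/2$, and so $\varphi(\tau q)\ge\varepsilon^2/4$. However, Lemmas 3.1 and 5.1 give
$$\varphi(\tau q)\le\operatorname{dist}(\tau q,K_{x^+}^*)\le\Lambda\|x^+-x^-\|\le\varepsilon^2/8 .$$
This contradiction shows that the bisection stops within $\lceil\log_2(8\Lambda/\varepsilon^2)\rceil$ calls. ∎

The minimum in Theorem 5.8 has the order of the classical bounds for a single convex inequality [14]. Thus, for $m=2$, replacing (2) by (H3) costs only one bisection.

### 5.3 Lower Bounds

The instances below are written without the normalization in (H1). Rescaling them changes only constants that depend on $m$.

**Theorem 5.9.** For each $m\ge3$ there are $\sigma_m,\Lambda_m,c_m'>0$ with the following property. Let $n\ge m-1$, $0\le\sigma\le\sigma_m$ and $\Lambda\ge\Lambda_m$, and let $\varepsilon$ be small in terms of $m$. Then every deterministic algorithm that finds $\varepsilon$-solutions under (H1)–(H3) needs at least $c_m'\varepsilon^{-(m-2)}$ calls in the worst case.

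Consequently, for fixed $\sigma\in(0,\sigma_m]$ and $\Lambda\ge\Lambda_m$, the oracle complexity is $\Theta(\varepsilon^{-(m-2)})$, uniformly in $n\ge m-1$.

*Proof.* Put $d=m-1$. We may take $n=d$, since extra variables can be fixed at zero. Let $f$ be as in Theorem 2.4, and let $P$ be the projection onto $[0,1]^d$. Writing $y=(y',y_m)$, define
$$C=[-1,2]^d,\qquad F(x)=(x,1),\qquad K(y)=-\mathbb R_+\big(f(Py'),1\big).$$
The function $F$ is affine, so its derivative is a subgradient. Assumption (H2) holds with constant $\max\{1,L_d\}$.

Given $x\in C$ and $\|y\|\le1/2$, put $t=1-y_m\in[\frac12,\frac32]$ and $z=y'+tf(Px)$. Then $z\in C$ and $y=F(z)-t(f(Px),1)$. So (5) holds with margin $1/2$.

If $x$ is an $\varepsilon$-solution, some $t\ge0$ satisfies $\|x-tf(Px)\|\le\varepsilon$ and $|1-t|\le\varepsilon$. Hence
$$\|Px-f(Px)\|\le\|x-f(Px)\|\le(1+\sqrt d)\,\varepsilon .$$
Each oracle call can be answered with one evaluation of $f$. Theorem 2.4 now gives the lower bound, and Theorem 5.5 gives the matching upper bound. ∎

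By Theorems 5.8 and 5.9, a number of calls polynomial in $n$ and $\log(1/\varepsilon)$ is possible for $m=2$ and for no larger $m$.

Our last result shows that (H3) cannot be replaced by $S_*\neq\emptyset$, and that (3) can be much harder than (1). The proof uses the standard device of a hidden direction. Compare [1, Proposition 6.10], where Minty solutions are shown to be hard to find.

**Proposition 5.10.** Let $m=2$. For suitable absolute constants $\Lambda$ and $\varepsilon,\sigma>0$, each of the following tasks requires at least $e^{n/18}-1$ calls from a deterministic algorithm, on some instance satisfying (H1) and (H2):

(i) finding an $\varepsilon$-solution of (1), knowing only that $S_*\ne\emptyset$;

(ii) finding $z\in C$ with $\operatorname{dist}(F(z),-K_{\hat x})\le\varepsilon$ for a given $\hat x\in C$, knowing that (H3) holds with margin $\sigma$.

*Proof.* For $a\in\{\pm n^{-1/2}\}^n$, put $\theta(x)=(2\langle a,x\rangle-1)^+$, where $t^+=\max\{t,0\}$. Call $x$ *revealing* if $\|x\|\le3/2$ and $\langle a,x\rangle>1/2$. By Hoeffding's inequality, a given point is revealing for at most a fraction $e^{-n/18}$ of the vectors $a$.

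In both constructions below, the oracle's replies at non-revealing points do not depend on $a$, and every correct output is revealing. Run the algorithm on these replies. If it makes $T$ calls with $T+1<e^{n/18}$, then for some $a$ neither the called points nor the output are revealing. The algorithm fails on that instance.

(i) Take $C=B[0,1]$, $F=(1,\theta)$ and
$$K(y)=\{k:k_1\le0,\ k_2+(1-2y_2)k_1\ge0\}.$$
Every cone contains $(0,1)$, so subgradients of $\theta$ give subgradients of $F$. At non-revealing points we use $U=0$. Assumption (H2) holds with an absolute constant, as one sees by adjusting $k_2$.

A point solves (1) exactly when $\theta(x)\ge1$, so $a\in S_*$. At non-revealing points of $C$ we have $\theta=0$ and $\operatorname{dist}(F(x),-K_x)=1/\sqrt2$.

(ii) Put $\alpha(x)=4(\|x\|-1)^+$, $\beta(x)=4(\|x\|-2)^+$ and $b=(\theta-\alpha)^+$. Then $0\le b\le1$, $b(a)=1$, and $b=0$ at non-revealing points. Take $C=B[0,3]$ and
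$$F=(\alpha+b-2,\ 1+\beta-2b),\qquad K(y)=\{k:k_1\ge0,\ k_2+\kappa(y_2)k_1\ge0\},$$
where $\kappa(t)=\min\{2,(4-2t)^+\}$. Every cone contains $\mathbb R^2_+$, and (H2) holds as in (i).

We check that subgradients exist. The functions $F_1=\max\{\alpha,\theta\}-2$ and $2F_1+F_2=2\alpha+\beta-3$ are convex. If $F_2(x)\le1$, then $\kappa=2$, and subgradients of these two functions determine a subgradient of $F$. If $F_2(x)>1$, then $\|x\|>2$, and for every $z$,
$$F_2(z)\ge1+4(\|z\|-2)\ge F_2(x)+\langle\nabla\beta(x),z-x\rangle .$$
The first inequality holds because $F_2\ge-1$ everywhere and $b(z)=0$ for $\|z\|\ge3/2$. So in this case (4) holds even with the cone $\mathbb R^2_+$.

All these subgradients are bounded by an absolute constant. At a non-revealing point, any matrix with rows in $\partial\alpha(x)$ and $\partial\beta(x)$ is a subgradient, independently of $a$.

Since $F(a)=(-1,-1)$, condition (5) holds with margin $1$. If $\|\hat x\|=3$, then $K_{\hat x}=\mathbb R_+^2$. At every non-revealing $z$ we then have $\operatorname{dist}(F(z),-K_{\hat x})\ge F_2(z)\ge1$. ∎

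## 6 Final Remarks

Solvability of the frozen inequalities can replace the nesting condition (2), both for existence and for a complexity bound independent of $n$. When (2) does hold, Algorithms $R$ and $S$ remain simpler and need no Lipschitz condition on $K$. If our algorithms are run with $\varepsilon_k\to0$, every cluster point of the outputs lies in $S_*$, by (H1) and (H2).

The existence proof and the upper bounds use $K$ only through the map $x\mapsto K_x$. They therefore also cover the orders of [3], which depend on $x$ rather than on $F(x)$. Moreover, the proof of Theorem 5.5 does not use compactness of $C$. It holds unchanged for a bounded closed convex subset of a Hilbert space, provided the oracle supplies subgradients.

We have not determined the optimal exponent of $1/\varepsilon$ when $\sigma=0$ and $m\ge3$. Theorems 5.5 and 5.9 place it between $m-2$ and $2m-1$.
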